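# No Compact Surrogate Beats √n: The Data-Access Complexity of Majorization-Minimization for Smooth Non-Convex Sums in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-Minimization (MM) methods may use surrogates that carry far more information than a gradient, so lower bounds for gradient oracles do not limit them. We determine how much this freedom can save on smooth non-convex finite sums. An algorithm holds $m<n$ of the $n$ components in a cache, performs arbitrary joint computations on them, and pays only for loading a component. Let each component be $L$-smooth, let $\Delta$ bound the initial gap, and let $T=L\Delta/\epsilon^2\ge1$. Suppose the algorithm records at most $B$ bits or exact derivative evaluations, and the dimension is at least a constant times $T^2(T+\log B)$. We prove that finding an $\epsilon$-stationary point requires
$$\Omega\Big(n+\frac{(n-m)^{3/2}}{n}\,T\Big)$$
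loads. An MM algorithm attains this bound with $B=O(nT)$. Thus, in high dimension, no surrogate of subexponential size improves the order $n+\sqrt n\,T$, even if 99% of the data fits in the cache and non-convex subproblems on it are solved globally for free.

## 1 Introduction

We study the finite-sum problem
$$\min_{\theta\in\mathbb R^d}\Big[\Phi(\theta)\triangleq\frac1n\sum_{i=1}^nf_i(\theta)\Big],\tag{1}$$
whose components are smooth and possibly non-convex. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla\Phi(\theta)\|\le\epsilon$.

MM [Lange *et al.*, 2000] replaces (1) by a sequence of surrogate problems. Its attraction is the freedom to design the surrogate, which can keep curvature, a convex part, or a whole mini-batch objective. [Zhang *et al.*, 2019] combined this freedom with the SPIDER estimator [Fang *et al.*, 2018]. Their algorithm, SPI-MM, lets the user choose a base surrogate for each mini-batch. Yet its guarantee, $O(n+\sqrt n\,\epsilon^{-2})$ component accesses, is the one SPIDER obtains from gradients alone. Could a better surrogate give a better rate?

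Existing lower bounds do not decide this. The $\sqrt n$ rate is optimal for the incremental first-order oracle (IFO) [Peng *et al.*, 2026]. But the hard components there have short descriptions. A method that may inspect a component can copy the whole instance into polynomially many bits in one pass.

In this work we prove a lower bound that places no restriction on how surrogates are built or minimized. We limit only the number $m$ of components held at once and the amount $B$ of information retained about them. Our contributions are as follows.

- We prove that $\Omega(n+(n-m)^{3/2}T/n)$ loads are necessary for every randomized algorithm and every $m<n$, provided $T=L\Delta/\epsilon^2\ge1$ and $d\ge CT^2(T+\log B)$. For fixed $T$, this allows $B$ to be exponential in $d$. Some exponential limit on $B$ is necessary.
- We give a cached variant of SPI-MM that matches the bound up to a universal constant for every $m$.
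- We extend the lower bound to every order of smoothness, again in polynomially large dimension. For $m\le n/2$ it matches the known rates of methods that use only derivatives.

## 2 Related Work

Stochastic MM (SMM) keeps a running average of surrogates [Mairal, 2013], and MISO keeps one surrogate per component [Mairal, 2015]. SPI-MM [Zhang *et al.*, 2019] corrects a mini-batch surrogate with the recursive gradient estimator of [Nguyen *et al.*, 2017; Fang *et al.*, 2018]. Keeping locally available functions exactly in a subproblem is familiar from DANE [Shamir *et al.*, 2014]. Our upper bound is a direct combination of these ideas. The main contribution is the lower bound.

Earlier lower bounds for non-convex finite sums fix an oracle. They treat gradients [Fang *et al.*, 2018; Zhou and Gu, 2019], proximal steps under a span condition [Han *et al.*, 2024], or higher derivatives [Emmenegger *et al.*, 2022]. For individually smooth components, the sharp bounds are due to [Peng *et al.*, 2026] at first order and [Wu *et al.*, 2026] at higher orders. We borrow their idea of spreading a weak signal over all components, and the gated chain and radial map that they adapt from [Carmon *et al.*, 2020]. The factor $k^{3/2}/n$ also appears in [Dorn, 2026], in a gradient-query bound for $k$ fixed exceptional components. In our setting the algorithm chooses and changes the uncached set.

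In distributed optimization, [Arjevani and Shamir, 2015] proved round lower bounds for convex problems under a structural assumption and asked for assumption-free multi-round bounds. Bounds on total communication are known for global minimization [Alistarh and Korhonen, 2021] and discrete local search [Babichenko *et al.*, 2019]. We instead count loads, as in the I/O model [Aggarwal and Vitter, 1988].

Joint computation on overlapping sets of components is a form of number-on-the-forehead communication [Chandra *et al.*, 1983], close to the bounded collusion protocols of [Kumar *et al.*, 2019]. [Viola and Wigderson, 2009] proved a one-way lower bound for tree pointer jumping in the forehead model, by induction over many simultaneous protocols. Our Lemma 3 follows their strategy. We prove it in full because we need non-uniform pointers and very small success probabilities. The main new step is to embed this game in a smooth finite sum without creating other stationary points and without loss in the rate.

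## 3 Proposed Algorithm and Its Optimality

Section 3.1 defines the model, and Section 3.2 places MM methods in it. Section 3.3 gives our algorithm, Section 3.4 states the results, and Section 3.5 presents the hard instance.

### 3.1 Preliminaries

Throughout, $1\le m<n$ and $k\triangleq n-m$.

**Assumption 1** (order $q$). *We have $\Phi(0)-\inf\Phi\le\Delta$, and the $q$-th derivative of every $f_i$ is $L$-Lipschitz in operator norm.*

Unless stated otherwise, $q=1$.

**Definition 1** ($(m,B)$-algorithm). *The algorithm has a cache $\mathcal C\subseteq[n]$ with $|\mathcal C|\le m$ and a record that is never erased. Both start empty. Using the record and a random seed, it repeatedly chooses one of the following operations.*

1. *Load: discard any cached indices and add one index to $\mathcal C$.*
2. *Joint query: choose an arbitrary $\{0,1\}$-valued map and record its value on the tuple of functions $(f_i)_{i\in\mathcal C}$.*
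3. *Evaluation: choose $i\in\mathcal C$ and $\theta$, and record exactly $f_i(\theta)$ and any derivatives of $f_i$ at $\theta$.*

*It makes at most $B\ge1$ joint queries and evaluations in total. Its output is determined by the record and the seed.*

**Definition 2** (Load complexity). *$Q^*$ is the least $Q$ for which some $(m,B)$-algorithm, on every instance in $\mathbb R^d$ satisfying Assumption 1, makes at most $Q$ loads and returns an $\epsilon$-stationary point with probability at least $2/3$.*

An IFO algorithm is the special case with $m=1$ and no joint queries.

### 3.2 The MM Algorithms

An inner iteration of SPI-MM draws a mini-batch $\mathcal S$, builds a base surrogate $g_{\mathcal S}$, and minimizes
$$g_{\mathcal S}(\theta;\theta_t)+\langle z_t,\theta-\theta_t\rangle+\frac\mu2\|\theta-\theta_t\|^2,$$
where $z_t$ is a gradient correction. Once $\mathcal S$ is cached, every bit of the minimizer is the answer to a joint query. This holds for any $g_{\mathcal S}$, including the non-convex mini-batch objective itself.

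Surrogates that must outlive the cache are written to the record. Examples are the table of MISO, the average of SMM, and the full surrogate of classic MM or of an SPI-MM refresh. Definition 1 therefore covers every finite-precision implementation of these methods that holds at most $m$ components at a time and retains at most $B$ bits in total. It does not require the surrogates to majorize anything.

### 3.3 The Cached SPI-MM Algorithm

We keep a set $\mathcal R$ of $m-1$ components in the cache permanently. The other $n'=k+1$ components pass through the remaining slot. Put
$$\phi=\frac1n\sum_{i\notin\mathcal R}f_i,\qquad L'=\frac{n'L}{n},\qquad b=\lceil\sqrt{n'}\rceil.$$
Given an estimate $V_t$ of $\nabla\phi(\theta_t)$, the surrogate is
$$g_t(\theta)=\frac1n\sum_{i\in\mathcal R}f_i(\theta)+\phi(\theta_t)+\langle V_t,\theta-\theta_t\rangle+2L'\|\theta-\theta_t\|^2.\tag{2}$$
The constant $\phi(\theta_t)$ need not be computed.

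**Algorithm 1** (Cached SPI-MM). Set $\theta_0=0$ and $N=\lceil28800L'\Delta/\epsilon^2\rceil$. For $t=0,\dots,N-1$:

1. If $b$ divides $t$, set $V_t=\nabla\phi(\theta_t)$. Otherwise draw a multiset $\mathcal S_t$ of $b$ independent uniform indices outside $\mathcal R$ and set
$$V_t=V_{t-1}+\frac{n'}{nb}\sum_{i\in\mathcal S_t}\big(\nabla f_i(\theta_t)-\nabla f_i(\theta_{t-1})\big).$$
2. Run gradient descent on $g_t$ from $\theta_t$ with step size $1/(5L)$. Let $\theta_{t+1}$ be the first point at which $\|\nabla g_t\|\le\epsilon/20$.

Output a uniformly random point among $\theta_1,\dots,\theta_N$. If the total number of gradient descent steps ever exceeds $40000L\Delta/\epsilon^2$, stop and output $0$.

### 3.4 Complexity Guarantees

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for $q=1$, $1\le m<n$ and $T=L\Delta/\epsilon^2\ge1$.*

*(a) If $d\ge CT^2(T+\log B)$, then*
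$$Q^*\ge c\Big(n+\frac{(n-m)^{3/2}}{n}T\Big).$$

*(b) If $B\ge CnT$, then in every dimension Algorithm 1 gives*
$$Q^*\le C\Big(n+\frac{(n-m)^{3/2}}{n}T\Big).$$

**Corollary 1.** *Consider a method with unlimited computing time that holds at most $(1-\delta)n$ components, where $\delta>0$. Suppose the rest of its state, including stored surrogates and its output, occupies at most $S$ bits at each load and at termination. If $T\ge1$ and $d\ge C'T^2(T+\log(nS))$ for a universal $C'$, then success probability $2/3$ requires $\Omega(n+\delta^{3/2}\sqrt n\,T)$ loads.*

*Proof.* We may assume that the method makes at most $nT$ loads. Recording its state before each load and at termination takes at most $(nT+1)S$ joint queries. Apply Theorem 1(a). ∎

**Theorem 2.** *For every $q\ge2$ there are $c_q,C_q>0$ with the following property. Under Assumption 1 of order $q$, let $T_q=\Delta L^{1/q}\epsilon^{-(q+1)/q}\ge1$ and $d\ge C_qT_q^2(nT_q+\log B)$. Then*
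$$Q^*\ge c_q\Big(n+k\big(\sqrt k/n\big)^{1/q}\,T_q\Big).$$

For $m\le n/2$, this bound has order $n+n^{1-1/(2q)}T_q$. By [Wu *et al.*, 2026, Theorem 3.2], that many exact evaluations of derivatives through order $q$ suffice for success probability $2/3$. Hence Theorem 2 is tight in this range whenever $B$ permits those evaluations.

**Remark.** The limit on $B$ cannot be dropped. A minimizer of $\Phi(\theta)+\frac\epsilon2\|\theta\|$ has norm at most $2\Delta/\epsilon$ and satisfies $\|\nabla\Phi\|\le\epsilon/2$. So an $\epsilon/(2L)$-net of that ball contains an $\epsilon$-stationary point. Evaluating all components on the net takes $n$ loads and at most $n(1+8T)^d$ evaluations.

### 3.5 Proof Roadmap

We hide a path in a tree so that every approximate stationary point identifies its last node. Each component holds a noisy share of the pointer at every node. It also vetoes some wrong children and all their descendants. The shares make the average slope along the path, and the vetoes remove stationary points elsewhere. A cache that misses about $k/2$ components can predict a pointer from neither.

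Fix integers $H\ge1$ and $K\ge2^n$, and put
$$r=\lceil k/2\rceil,\qquad \rho=\frac{\sqrt r}{30n},\qquad p=\lceil400\ln K\rceil .$$
The nodes of the complete $K$-ary tree of depth $H$ are the strings $u$ over $[K]$ of length $|u|\le H$. The children of $u$ are the strings $uw$ with $w\in[K]$.

**Codewords.** A uniform unit vector in $\mathbb R^D$ has inner product above $0.1$ with a fixed unit vector with probability at most $e^{-D/200}$ [Ball, 1997, Lemma 2.2]. By a union bound, there are unit vectors $a_1,\dots,a_K\in\mathbb R^p$ with pairwise inner products at most $0.1$.

For each internal node $u$, choose a linear isometry $U_u:\mathbb R^p\to\mathbb R^{Hp}$ and put $e_{uw}=U_ua_w$. We choose the isometries so that
$$\langle e_v,e_{v'}\rangle\le0.1\quad\text{for distinct nodes }v,v'\text{ of equal depth}.\tag{3}$$
Siblings satisfy (3) automatically. At each depth, independent uniformly random isometries satisfy it for all other pairs with positive probability, because $\binom{K^H}{2}e^{-Hp/200}<1$. These choices are fixed and public.

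**Gadgets.** Draw the following independently:

- a uniform *pointer* $\pi\in[K]$;
- a standard Gaussian $(Z_1,\dots,Z_n)$ on the subspace $\{\sum_iZ_i=0\}$ of $(\mathbb R^p)^n$, conditioned on $\max_i\|Z_i\|\le2\sqrt p$;
- a uniform $r$-element set $A_w\subseteq[n]$ for each $w\in[K]$.

Let $y_i$ be $Z_i/\sqrt p+\rho a_\pi$ with each coordinate rounded to the nearest multiple of $\rho/(50\sqrt p)$. Let $W_i=\{w\ne\pi:i\in A_w\}$. We call $(y_i,W_i)$ the *share* of component $i$. A *gadget* consists of the pointer and the $n$ shares. It takes finitely many values, and always
$$\|y_i\|\le3,\qquad\Big\|\frac1n\sum_iy_i-\rho a_\pi\Big\|\le\frac\rho{100}.\tag{4}$$

**Lemma 1.** *For every $r$-element set $M\subseteq[n]$, any function of the shares outside $M$ equals $\pi$ with probability at most $\gamma\triangleq2^{n+1}K^{-1/4}$.*

Give each internal node $u$ an independent gadget, with pointer $\pi_u$ and shares $(y_{u,i},W_{u,i})$. The hidden path starts at the root $v_0$ and continues by $v_{j+1}=v_j\pi_{v_j}$.

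Define the *veto bit* $c_{u,i}$ to be $1$ if $u$ has a prefix $u'w$, possibly $u$ itself, with $w\in W_{u',i}$. Otherwise $c_{u,i}=0$. A node on the path has no vetoes. A node off the path has a prefix $u'w$ with $w\ne\pi_{u'}$, so at least $r$ components veto it.

**Components.** Let $\sigma(z)=z/\sqrt{1+\|z\|^2}$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0.75]$ and $1$ on $[0.8,\infty)$. Put $\psi_u(z)=\psi(\langle e_u,\sigma(z)\rangle)$, with $\psi_{v_0}\equiv1$ at the root. For $x=(x_1,\dots,x_H)\in(\mathbb R^{Hp})^H$, define
$$F_i(x)=\frac{\rho}{200}\|x\|^2+\sum_{j=1}^H\sum_{|u|=j-1}\psi_u(x_{j-1})\Big[c_{u,i}-2\rho-\langle U_uy_{u,i},\sigma(x_j)\rangle\Big].\tag{5}$$
The function $F_i$ depends only on the shares of component $i$. Write $F=\frac1n\sum_iF_i$.

**Lemma 2.** *For every outcome of the gadgets:*

*(i) for each $q\ge1$, the $q$-th derivative of $F_i$ is $\ell_q$-Lipschitz, where $\ell_q\ge1$ depends only on $q$;*

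*(ii) $F(0)-\inf F\le4H\rho$;*

*(iii) if $\|\nabla F(x)\|\le10^{-3}\rho$, then $v_H$ is the unique leaf $v$ with $\langle e_v,\sigma(x_H)\rangle\ge0.8$.*

The last lemma concerns a game on the same tree. Each internal node $u$ carries a finitely valued random variable that determines a pointer $\pi_u$. These variables are independent, but need not be identically distributed. *Layer $j$* consists of the variables at depth $j-1$. Players $1,\dots,H$ act in order. Player $j$ sees all earlier messages and every layer except layer $j$. Each of the first $H-1$ players sends $B'\ge1$ bits, and player $H$ names a leaf.

**Lemma 3.** *Let $\gamma_u=\max_w\Pr[\pi_u=w]$. Every deterministic protocol names $v_H$ with probability at most*
$$2HB'\;\mathbb E\sum_{j=0}^{H-1}\gamma_{v_j}.$$

An algorithm with fewer than $Hr$ loads will yield a protocol that contradicts Lemmas 1 and 3. After rescaling, $H$ can be of order $\rho T$. The product $r\rho T$ is the rate in Theorem 1.

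## 4 Proofs

### 4.1 Proof of Lemma 1

Each unconditioned $Z_i$ has law $\mathcal N(0,(1-1/n)I_p)$, so $\Pr[\|Z_i\|>2\sqrt p]\le e^{-p/2}$. The conditioning event therefore has probability at least $1-ne^{-p/2}\ge1/2$. We remove the conditioning at the cost of a factor $2$. We also give the estimator the unrounded shares, which can only help it.

Let $P_w$ be the law of its view when $\pi=w$. The view consists of $Z_i+\rho\sqrt p\,a_w$ and $W_i$ for $i\notin M$. Let $P_0$ be the reference law of the pairs $(Z_i,\{w':i\in A_{w'}\})$ for $i\notin M$. Under each law, the Gaussian part and the set part are independent.

The set part under $P_w$ is distributed as under $P_0$ conditioned on $A_w=M$. Its density is therefore at most $\binom nr\le2^n$.

For the Gaussian part, extend the shift to all $n$ indices by
$$\zeta_i=\rho\sqrt p\,a_w\quad(i\notin M),\qquad \zeta_i=-\frac{n-r}{r}\rho\sqrt p\,a_w\quad(i\in M).$$
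Then $\sum_i\zeta_i=0$, and
$$\|\zeta\|^2=p\rho^2\,\frac{n(n-r)}r\le\frac p{900}\le\frac12\ln K.$$
The density of $Z+\zeta$ relative to $Z$ has second moment $e^{\|\zeta\|^2}\le K^{1/2}$. The Gaussian part of the view is a restriction of $Z+\zeta$. Cauchy–Schwarz now gives, for every event $E$,
$$P_w(E)\le2^nK^{1/4}\sqrt{P_0(E)}.$$

Let $E_w$ be the event that the estimator returns $w$. These events are disjoint, so $\sum_w\sqrt{P_0(E_w)}\le\sqrt K$. The success probability is at most
$$\frac2K\sum_wP_w(E_w)\le2^{n+1}K^{-1/4}.\qquad∎$$

### 4.2 Proof of Lemma 2

By (3), distinct nodes of equal depth satisfy $\|e_v+e_{v'}\|\le\sqrt{2.2}<1.5$. Since $\|\sigma\|<1$, the closed sets $\{z:\langle e_v,\sigma(z)\rangle\ge0.75\}$ are pairwise disjoint. Hence, near any point, at most one term of each inner sum in (5) is nonzero.

**(i)** For a unit vector $e$, the derivatives of each order of $z\mapsto\langle e,\sigma(z)\rangle$ are bounded independently of the dimension. Indeed, a repeated derivative at $z$ in a direction $h$ involves only the span of $e,z,h$, and every derivative of $\sigma$ on $\mathbb R^3$ is bounded.

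By (4) and the chain and product rules, the $(q+1)$-th derivative of the $j$-th inner sum in the direction $(h_1,\dots,h_H)$ is at most $\kappa_q(\|h_{j-1}\|+\|h_j\|)^{q+1}$ in absolute value. Here $h_0=0$, and $\kappa_q$ depends only on $q$. Since $q+1\ge2$, the sum over $j$ is at most $\kappa_q(2\|h\|)^{q+1}$. Adding the quadratic term and polarizing proves (i).

**(ii)** Averaging (5) gives
$$\frac{F(x)}\rho=\frac{\|x\|^2}{200}+\sum_{j=1}^H\sum_{|u|=j-1}\psi_u(x_{j-1})\,\Gamma_u(x_j),$$
where
$$\Gamma_u(z)=\frac{\sum_ic_{u,i}}{n\rho}-2-\langle\hat e_u,\sigma(z)\rangle,\qquad \hat e_u=\frac1{n\rho}\sum_iU_uy_{u,i}.$$
By (4), $\|\hat e_u-e_{u\pi_u}\|\le0.01$. Also $r/(n\rho)=30\sqrt r\ge30$. Therefore
$$-4\le\Gamma_u\le0\ \text{ on the path},\qquad\Gamma_u\ge0\ \text{ off the path}.\tag{6}$$
It follows that $F\ge-4H\rho$, while $F(0)=-2\rho$.

**(iii)** Suppose that $\langle e_{v_j},\sigma(x_j)\rangle<0.8$ for some $j\ge1$, and take the least such $j$. Put
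$$e=e_{v_j},\qquad s=\sigma(x_j),\qquad R=\sqrt{1+\|x_j\|^2}=(1-\|s\|^2)^{-1/2}.$$
The Jacobian of $\sigma$ at $x_j$ is $J=(I-ss^\top)/R$. It satisfies $\|J^{-1}\|=R^3$ and $J^{-1}x_j=R^4s$.

At depth $j-1$, the gate of $v_{j-1}$ equals $1$ and all other gates vanish. Thus $G=\rho^{-1}\nabla_{x_j}F(x)$ satisfies
$$J^{-1}G=\frac{R^4}{100}s-\hat e_{v_{j-1}}+\sum_{|u|=j}\lambda_ue_u,\qquad\lambda_u=\psi'(\langle e_u,s\rangle)\,\Gamma_u(x_{j+1}).$$
The last sum is absent when $j=H$.

We test this vector against $e-s$. For $u=v_j$, (6) gives $\lambda_u\le0$, and $\langle e_u,e-s\rangle>0$. For $u\ne v_j$, (6) gives $\lambda_u\ge0$, and $\lambda_u\ne0$ forces $\langle e_u,e-s\rangle\le0.1-0.75<0$. So $\lambda_u\langle e_u,e-s\rangle\le0$ for all $u$. Moreover, $\langle\hat e_{v_{j-1}},e-s\rangle\ge0.2-0.02$. Hence
$$2R^3\|G\|\ge-\langle J^{-1}G,e-s\rangle\ge0.18+\frac{R^4}{100}\big(\|s\|^2-\langle e,s\rangle\big).\tag{7}$$

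If the last term is negative, then $\|s\|^2<0.8$ and so $R^4<25$. Since $\langle e,s\rangle-\|s\|^2\le1/4$, that term is at least $-1/16$. The right side of (7) therefore always exceeds $0.1$.

- If $R^2\le10$, then $\|G\|\ge0.1/(2\cdot10^{3/2})>10^{-3}$.
- If $R^2>10$, then $\|s\|^2>0.9$, and (7) gives $\|G\|\ge R/2000>10^{-3}$.

Both cases contradict the hypothesis. So $\langle e_{v_H},\sigma(x_H)\rangle\ge0.8$, and uniqueness follows from the disjointness noted above. ∎

### 4.3 Proof of Lemma 3

Put $t=HB'$. Define $P_u=\gamma_u$ at depth $H-1$. At smaller depths, define
$$P_u=2^{1/H}\Big(t\gamma_u+\sum_w\Pr[\pi_u=w]\,P_{uw}\Big).\tag{8}$$

For a node $u$ of depth $j$, a *$u$-protocol* is a deterministic protocol for players $j+1,\dots,H$ whose input is layers $j+1,\dots,H$, under the same rules. It succeeds if it names the leaf reached by following the pointers from $u$.

*Claim.* Given a set $\mathcal U$ of nodes of depth $j$ and one $u$-protocol for each $u\in\mathcal U$, all of them succeed simultaneously with probability at most $\prod_{u\in\mathcal U}P_u$.

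We use downward induction on $j$. For $j=H-1$, the only player sees nothing. The guesses are constant, and the claim follows from the independence of the pointers.

Let $j<H-1$. Write $\xi$ for layer $j+1$, $\eta$ for the later layers, and $P$ for the probability that all protocols succeed. Their first messages form a string $\tau(\eta)$ of $B'|\mathcal U|$ bits that does not depend on $\xi$. Let $\xi^1,\dots,\xi^t$ be independent copies of $\xi$, independent of $\eta$. Jensen's inequality gives
$$P^t\le\Pr\big[\text{all protocols succeed on }(\xi^a,\eta)\text{ for every }a\le t\big].\tag{9}$$

Fix $\xi^1,\dots,\xi^t$ and a string $\tau_0$. Let $\mathcal V$ be the set of distinct children $u\pi_u(\xi^a)$, over $u\in\mathcal U$ and $a\le t$. For each $v\in\mathcal V$, take its parent $u$ and the first $a$ that produces $v$. In the $u$-protocol, fix layer $j+1$ to $\xi^a$ and fix the first message according to $\tau_0$. The result is a $v$-protocol with input $\eta$.

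If the event in (9) occurs and $\tau(\eta)=\tau_0$, then all these $v$-protocols succeed. We apply the induction hypothesis, sum over $\tau_0$, and average over the copies:
$$P^t\le2^{B'|\mathcal U|}\;\mathbb E\prod_{v\in\mathcal V}P_v .$$

The expectation factorizes over $u\in\mathcal U$. For one $u$, reveal $\pi_u(\xi^1),\dots,\pi_u(\xi^t)$ in order. Each draw repeats an earlier one with conditional probability at most $t\gamma_u$, and then contributes the factor $1$. A new value $w$ contributes $P_{uw}$. So each factor has conditional expectation at most the parenthesis in (8). Since $2^{B'}=(2^{1/H})^t$, we obtain $P^t\le\prod_{u\in\mathcal U}P_u^t$, which proves the claim.

Finally, take $\mathcal U=\{v_0\}$. Unrolling (8) gives $P_{v_0}\le2t\,\mathbb E\sum_{j<H}\gamma_{v_j}$. ∎

### 4.4 Proof of Theorem 1(a) and Theorem 2

We treat all $q\ge1$ together, with $T_1=T$. Consider an $(m,B)$-algorithm that makes at most $Q$ loads and succeeds with probability at least $2/3$.

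**The term $n$.** Choose $I\in[n]$ and $\varsigma\in\{\pm1\}$ uniformly. With $\theta[1]$ the first coordinate of $\theta$, put
$$f_i(\theta)=\frac{\epsilon^2}{2\Delta}\|\theta\|^2-\sqrt2\,n\epsilon\varsigma\,\mathbf 1\{i=I\}\,\theta[1].$$
The initial gap is $\Delta$, and Assumption 1 holds (for $q=1$, because $T\ge1$). No point is $\epsilon$-stationary for both signs.

Fix the seed and run the algorithm on the instance without the linear term. If this run does not load $I$, it coincides with the run on the actual instance. The success probability is thus at most $\frac12+\frac Q{2n}$, so $Q\ge n/3$.

**Scaling.** Set $f_i(\theta)=\alpha F_i(\beta\theta)$, where
$$\beta=\Big(\frac{L\rho}{10^3\ell_q\epsilon}\Big)^{1/q},\qquad\alpha=\frac{10^3\epsilon}{\rho\beta},\qquad H=\Big\lfloor\frac{\Delta\beta}{4000\,\epsilon}\Big\rfloor=\Big\lfloor\frac{\rho^{1/q}T_q}{4000\,(10^3\ell_q)^{1/q}}\Big\rfloor.$$
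If $H=0$, the claimed lower bound is $O_q(n)$ and is already proved. Assume $H\ge1$.

We have $\alpha\beta^{q+1}\ell_q=L$ and $4H\alpha\rho\le\Delta$, so Lemma 2 gives Assumption 1. We also have $10^{-3}\alpha\beta\rho=\epsilon$, so every $\epsilon$-stationary point determines $v_H$. By averaging, we can fix a seed for which the algorithm identifies $v_H$ with probability at least $2/3$ over the gadgets.

**From loads to players.** Suppose that $Q<Hr$. For $1\le j\le H$, let *stage $j$* be the part of the run during which the number of completed loads lies between $(j-1)r$ and $jr-1$. At most $m+r-1$ components appear in the cache during one stage. Since $k-r+1\ge r$, every stage avoids some set of $r$ components.

Every recorded answer has a short encoding. A joint query needs one bit. For an evaluation, the point and the public codewords determine at most one relevant node $u$ at each depth. The pairs $(y_{u,i},c_{u,i})$ at these nodes determine $f_i$ near the point, and hence all its derivatives there. Because of the rounding, each pair takes $O(p\log(np))$ bits. The answers of a stage therefore fit in
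$$B'=O\big(BHp\log(np)\big)$$
bits.

For each sequence $\mathbf M=(M_1,\dots,M_H)$ of $r$-element sets, define a protocol $\Pi_{\mathbf M}$ as follows. Player $j$ is given all shares of the components outside $M_j$. It reconstructs the record from the earlier messages, simulates stage $j$, and sends the encoded answers, padded to $B'$ bits. Player $H$ instead names the leaf determined by the output. If the cache meets $M_j$ during stage $j$, or the simulation is otherwise undefined, the player uses a fixed default.

On every instance, at least one sequence $\mathbf M$ gives a faithful simulation. There are at most $2^{nH}$ sequences, so
$$\frac23\le2^{nH}\max_{\mathbf M}\Pr[\Pi_{\mathbf M}\text{ names }v_H].\tag{10}$$

**Applying the lemmas.** Fix $\mathbf M$. For every $j$ and every node of depth $j-1$, condition on that node's shares outside $M_j$. The gadgets remain independent. Everything player $j$ sees of layer $j$ is now constant, so Lemma 3 applies, with $\gamma_u$ the largest conditional probability of a value of $\pi_u$.

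Now average over the conditioned shares. Lemma 1 gives $\mathbb E\gamma_u\le\gamma$ for every $u$. The number $\gamma_u$ depends only on the gadget at $u$, while $v_j$ depends only on gadgets of depth less than $j$. Hence $\mathbb E\gamma_{v_j}\le\gamma$, and (10) becomes
$$\frac23\le2^{nH}\cdot2H^2B'\cdot2^{n+1}K^{-1/4}.$$
Since $p=O(\ln K)$, this fails for $K=\lceil\exp(C_1(nH+\ln B))\rceil$ with a sufficiently large universal $C_1$.

With this $K$, we conclude that $Q\ge Hr=\Omega_q(k\rho^{1/q}T_q)$. Together with $\rho\ge\sqrt k/(43n)$ and $Q\ge n/3$, this gives both lower bounds.

**Dimension.** The instance uses $H^2p=O(H^2(nH+\log B))$ coordinates, and we let the components ignore any others. Always $H\le T_q$, which gives the condition in Theorem 2. For $q=1$ we have $H\le T/\sqrt n$, so $O(T^2(T+\log B))$ coordinates suffice. ∎

### 4.5 Proof of Theorem 1(b)

First ignore the cap on gradient descent steps. Put $\delta_t=V_t-\nabla\phi(\theta_t)$ and $s_t=\theta_{t+1}-\theta_t$. The function $\phi$ is $L'$-smooth, so (2) and Young's inequality give
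$$\Phi(\theta)\le g_t(\theta)+\frac{\|\delta_t\|^2}{2L'}-L'\|\theta-\theta_t\|^2\quad\text{for all }\theta.\tag{11}$$
In particular, $g_t$ is bounded below. It is also $5L$-smooth, so each gradient descent step lowers it by at least $\epsilon^2/(4000L)$. The inner loop therefore ends after a finite number $N_t$ of steps. Since $g_t(\theta_t)=\Phi(\theta_t)$, (11) yields
$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac{\epsilon^2N_t}{4000L}+\frac{\|\delta_t\|^2}{2L'}-L'\|s_t\|^2.\tag{12}$$

The error $\delta_t$ vanishes when $b$ divides $t$. At other times, $\delta_t-\delta_{t-1}$ has conditional mean zero and conditional second moment at most $L'^2\|s_{t-1}\|^2/b$. Each increment affects at most $b$ errors, so
$$\sum_{t<N}\mathbb E\|\delta_t\|^2\le L'^2\sum_{t<N}\mathbb E\|s_t\|^2.\tag{13}$$
Summing (12) and using (13) gives
$$\frac{L'}2\sum_{t<N}\mathbb E\|s_t\|^2+\frac{\epsilon^2}{4000L}\sum_{t<N}\mathbb EN_t\le\Delta.\tag{14}$$

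By (2), $\nabla\Phi(\theta_{t+1})=\nabla g_t(\theta_{t+1})+\nabla\phi(\theta_{t+1})-V_t-4L's_t$. Its norm is at most $\epsilon/20+\|\delta_t\|+5L'\|s_t\|$. By (13), (14) and Cauchy–Schwarz, the output $\hat\theta$ satisfies
$$\mathbb E\|\nabla\Phi(\hat\theta)\|\le\frac\epsilon{20}+6\sqrt{\frac{2L'\Delta}N}\le\frac\epsilon{10}.$$
Markov's inequality bounds the failure probability by $0.1$. By (14), the cap is exceeded with probability at most $0.1$. Algorithm 1 therefore succeeds with probability at least $0.8$.

The number of loads is at most
$$m-1+n'\lceil N/b\rceil+bN\le n+3\sqrt{n'}\,N=O\big(n+k^{3/2}T/n\big).$$
The estimator uses at most two evaluations per load. The inner loops use $O(m(N+T))$ evaluations. The total is $O(nT)$. ∎

## 5 Conclusions

For smooth non-convex finite sums in sufficiently high dimension, we determined the number of data accesses needed at every cache size, with no restriction on how surrogates are built or minimized. When the retained information is subexponential in the dimension and a constant fraction of the data lies outside the cache, the $n+\sqrt n\,L\Delta/\epsilon^2$ rate of SPIDER and SPI-MM is optimal.

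The result is a worst-case statement. Its hard instances are necessarily too large to copy into the record, so it does not apply to a specific model such as logistic regression. It shows that an MM method with a better rate must use structure beyond smoothness, low dimension, or storage beyond these limits.
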